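\documentclass[11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\bu}{\mathbf u}
\newcommand{\T}{\mathcal T}
\newcommand{\A}{\mathcal A}
\newcommand{\W}{\mathcal W}
\newcommand{\F}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\fM}{\mathfrak M}
\newcommand{\USOT}{\mathrm{USOT}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

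\begin{document}

\begin{frontmatter}
\title{Generic Identification of Hidden Spaces from Total Mass in Unbalanced Synchronized Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Synchronized optimal transport couples the dynamics of a population in a primary space to its dynamics in several secondary spaces, through correspondences that are often unknown. We ask what the primary space alone reveals about them, in the unbalanced model of Cang, Wang, Wei and Zhao with smooth positive Markov kernels into compact Riemannian spaces. The data are one number per pair of endpoints, the total mass of the optimal path at time $1/2$, with the endpoints ranging over any nonempty weakly open set of measures. For secondary spaces of dimension at least two and an open dense set of kernels, we prove that these data determine the number of secondary spaces, their weights, and each space with its kernel up to isometry. Uniqueness holds among all reduced models, meaning those with no two statistically indistinguishable secondary states. The reaction part of the action yields the spaces and the kernels. The metrics come from an asymptotic formula at the edge of the spectrum of an operator in the transport part. In compact real-analytic families of reduced models, finitely many experiments recover a model of the above type with H\"older stability. For the balanced problem with one secondary space and a complete kernel, we prove the corresponding uniqueness from optimal costs.
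\end{abstract}
\end{frontmatter}

\section{Introduction}

Dynamical optimal transport (OT) interpolates between two distributions along a path of least kinetic energy \cite{BB}. Its unbalanced version, the Wasserstein--Fisher--Rao (WFR) or Hellinger--Kantorovich distance, also charges for growth and decay \cite{CPSV,KMV,LMS16,LMS18}. Transport models are widely used to reconstruct the development of cell populations from snapshots \cite{Sch}, and their predictions depend on a geometry that has to be supplied in advance.

Inverse OT tries to infer that geometry from observations \cite{SW}. Gonz\'alez-Sanz, Groppe and Munk \cite{GGM} gave conditions under which optimal values identify a cost, and related the question to statistical completeness. Zhai and Zhang \cite{ZZ} showed that the optimal maps on a given closed manifold determine its metric up to scale. Identifiability and stability of costs are studied further in \cite{PPT}, the unbalanced case in \cite{APP}, and mean field games in \cite{DLOY,LMZ}. In these works the space that carries the unknown cost is given. Rigidity theorems for Wasserstein spaces \cite{Len} do recover a base manifold, but they start from the whole Wasserstein space, where the Dirac masses can be located.

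Multimodal data lead to a different inverse problem. Synchronized optimal transport (SyncOT) \cite{CZ} and its unbalanced extension UnSyncOT \cite{CWWZ} add to the action of a path in a primary space the actions of its images in secondary spaces. The images are produced by maps (Monge form) or by Markov kernels (Kantorovich form). The framework has been applied to RNA and chromatin data with a pretrained map \cite{WZNC}. Cang, Wang, Wei and Zhao \cite[Section 8]{CWWZ} propose to learn the synchronization operator together with the dynamics. This requires knowing whether the dynamics determine the operator. When a modality is not measured, even the dimension and topology of its space are unknown, and that space is probed only through diffuse densities in the range of an unknown kernel. We know of no earlier identifiability result for this problem.

In this work, we solve it for generic kernels in the Kantorovich form, with compact secondary spaces and smooth positive kernels. We observe only the \emph{total mass} of the optimal path at time $1/2$, for all endpoints in a nonempty weakly open set, which may be arbitrarily small. Our main result, Theorem \ref{thm:main}, states that these numbers determine how many secondary spaces there are, their weights, and every space with its kernel up to isometry. The true model has to be \emph{resolving} (Definition \ref{def:res}). For secondary spaces of dimension at least two, this is an open and dense condition on the kernels, whatever the dimension of the primary space (Theorem \ref{thm:generic}). The competing model only has to be \emph{reduced}, meaning that no two of its secondary states are statistically indistinguishable. Without this normalization uniqueness fails, and it also fails in the Monge form.

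The proof has three parts. A mass identity converts the data into the action. The reaction part of the action then determines the spaces and kernels up to homeomorphism. The main analytic step, Theorem \ref{thm:edge}, extracts the Riemannian metric at a single point from the nonlocal transport part. We also obtain H\"older stability from finitely many experiments, for a resolving model in a compact analytic family of reduced models (Corollary \ref{cor:stab}). In the balanced case, we show that optimal costs identify a single secondary space with a complete kernel among reduced models (Theorem \ref{thm:bal}).

\section{Notations and Background of Synchronized Optimal Transport}

\subsection{Useful Notations}

The primary space $X\subset\R^m$ is known, compact and convex, with nonempty interior. The sets $\mathcal M_+(X)$ of finite nonnegative measures and $\mathcal P(X)$ of probability measures carry the weak topology. We write $\cS$ for the finitely supported signed measures on $X$, and $\cS_0$ for those of total mass zero.

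A \emph{secondary space} is the closure of a connected, relatively compact open set with Lipschitz (possibly empty) boundary in a smooth Riemannian manifold of positive dimension. Convex bodies and closed connected manifolds are examples. A function is smooth if it extends smoothly to the ambient manifold, and its $C^k$ norm is the infimum over extensions.

A \emph{model} $\fM$ consists of numbers $\alpha,\beta>0$, weights $c_1,\dots,c_d>0$ with sum one, where $d\ge2$, secondary spaces $Y^{(2)},\dots,Y^{(d)}$, and smooth strictly positive kernels $\pi^{(i)}$ on $X\times Y^{(i)}$ with $\int\pi^{(i)}(x,y)\,d\vol(y)=1$. We collect the secondary spaces into the disjoint union $Y=\bigsqcup_iY^{(i)}$, with metric $g$, and set $\pi=c_i\pi^{(i)}$ on $X\times Y^{(i)}$. The synchronization operator and its adjoint are
\[
\T\sigma(y)=\int_X\pi(x,y)\,d\sigma(x),\qquad \T^*h(x)=\int_Y\pi(x,y)h(y)\,d\vol(y).
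\]
For $\tau=-\nabla\cdot(\rho\bu)$ we set $\T\tau=\int_X\bu\cdot\nabla_x\pi\,d\rho$. For such $\tau$, and for $\tau\in\cS_0$, the function $\T\tau$ has integral zero on each component of $Y$.

Fix $x_0\in X$. The reference measure and the likelihood ratios are
\[
d\mu=\pi(x_0,\cdot)\,d\vol,\qquad \ell_\sigma=\frac{\T\sigma}{\pi(x_0,\cdot)},\qquad \ell_x=\ell_{\delta_x},\qquad \cL=\{\ell_\sigma:\sigma\in\cS\}\subset C^\infty(Y).
\]
Thus $\ell_{x_0}=1$ and
\begin{equation}\label{eq:mean}
\int_{Y^{(i)}}\ell_\sigma\,d\mu=c_i\,\sigma(X).
\end{equation}
The \emph{likelihood map} $\ell:Y\to C(X)$ sends $y$ to the function $x\mapsto\ell_x(y)$. Objects belonging to a second model $\tilde\fM$ on the same $X$ carry a tilde.

\subsection{Review of the Kantorovich Form}

For $\rho\in\mathcal M_+(X)\setminus\{0\}$, the secondary transport and reaction actions are
\begin{align}
\W(\rho;\tau)&=\|\T\tau\|_{-1,\T\rho}^2=\max_{\Phi\in H^1(Y)}\int_Y\big(2\Phi\,\T\tau-|\nabla\Phi|^2\,\T\rho\big)\,d\vol,\label{eq:W}\\
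\F(\rho;\sigma)&=\int_Y\frac{(\T\sigma)^2}{\T\rho}\,d\vol=\max_{h\in L^2(Y)}\int_Y\big(2h\,\T\sigma-h^2\,\T\rho\big)\,d\vol.\label{eq:F}
\end{align}
For a velocity $\bu$ and a growth rate $r$, the total action is
\begin{equation}\label{eq:A}
\A(\rho;\bu,r)=\frac1\alpha\Big[c_1\int_X|\bu|^2d\rho+\W\big(\rho;-\nabla\cdot(\rho\bu)\big)\Big]+\frac1\beta\Big[c_1\int_Xr^2d\rho+\F(\rho;r\rho)\Big],
\end{equation}
with $\A=0$ at $\rho=0$. The cost $\USOT(\bar\rho_0,\bar\rho_1)$ is the infimum of $\int_0^1\A(\rho_t;\bu_t,r_t)\,dt$ over weakly continuous paths from $\bar\rho_0$ to $\bar\rho_1$ with $\bu,r\in L^2(\rho_t\,dt)$ and
\begin{equation}\label{eq:CE}
\frac d{dt}\int_X\varphi\,d\rho_t=\int_X(\bu_t\cdot\nabla\varphi+r_t\varphi)\,d\rho_t\quad\text{in }\mathcal D'(0,1),\qquad\varphi\in C^1(X).
\end{equation}
This is the single-space form of Kantorovich UnSyncOT \cite[Theorem 3.4]{CWWZ}, summed over the secondary spaces. Our $\bu$ and $r$ are $\alpha$ and $\beta$ times the fields used there. We allow singular measures on the closed set $X$ so that minimizers exist.

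Two elementary estimates will be used repeatedly. First, \eqref{eq:W} and \eqref{eq:F} give, for continuous $\bar\bu,\bar r$ and any $\Phi,h$,
\begin{equation}\label{eq:dual}
\A(\rho;\bu,r)\ge\int_X\Big[\frac2\alpha\,\bu\cdot(c_1\bar\bu+\nabla\T^*\Phi)+\frac2\beta\,r\,(c_1\bar r+\T^*h)-V\Big]d\rho,
\end{equation}
where $V=\alpha^{-1}(c_1|\bar\bu|^2+\T^*|\nabla\Phi|^2)+\beta^{-1}(c_1\bar r^2+\T^*h^2)$. Second, consider a path of action $E$ and mass $M(t)=\rho_t(X)$. By \eqref{eq:CE} and the Cauchy--Schwarz inequality, $M(t)\le C(M(0)+E)$ and
\begin{equation}\label{eq:equi}
\Big|\int_X\varphi\,d(\rho_t-\rho_s)\Big|\le C\|\varphi\|_{C^1}\big((M(0)+E)\,E\,|t-s|\big)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:exist}
Any two measures in $\mathcal M_+(X)$ are joined by an optimal path, and $\USOT$ is finite and weakly continuous.
\end{lemma}

\begin{proof}
Since $\T\rho\ge\rho(X)\min\pi$, the Poincar\'e and Cauchy--Schwarz inequalities give $\A\le C\int(|\bu|^2+r^2)\,d\rho$. Hence $\USOT\le C\,\mathrm{WFR}^2$. Concatenation of paths gives the triangle inequality for $\USOT^{1/2}$. Continuity follows because WFR metrizes weak convergence \cite{LMS16,LMS18}.

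By \eqref{eq:equi}, a minimizing sequence has a subsequence along which $\rho_t$ converges weakly for every $t$, and $\rho\bu,\rho r$ converge weakly as measures on $[0,1]\times X$. The uniform $L^2(\rho)$ bound shows that the limits have square-integrable densities, and \eqref{eq:CE} passes to the limit. The action is the supremum of the time integrals of the right side of \eqref{eq:dual} over smooth time-dependent $(\bar\bu,\bar r,\Phi,h)$. It is therefore lower semicontinuous.
\end{proof}

\section{Inverse Problem Formulation}

\subsection{The Half-Time Mass}

The total mass along a WFR geodesic is a quadratic function of time \cite{LMS16,LM}. The same identity survives synchronization.

\begin{lemma}\label{lem:mass}
Along every optimal path from $\bar\rho_0$ to $\bar\rho_1$,
\[
\rho_t(X)=(1-t)\bar\rho_0(X)+t\bar\rho_1(X)-\frac\beta4\,t(1-t)\,\USOT(\bar\rho_0,\bar\rho_1).
\]
\end{lemma}

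\begin{proof}
Write $\A_t=\A(\rho_t;\bu_t,r_t)$ and let $\zeta\in C_c^\infty(0,1)$. Using $t+\eps\zeta(t)$ as a new time variable changes the action to $\int\A_t/(1+\eps\zeta')\,dt$. Optimality gives $\int\A_t\zeta'\,dt=0$, so $\A_t=\USOT(\bar\rho_0,\bar\rho_1)$ for a.e.\ $t$.

The triple $(e^{\eps\zeta}\rho,\bu,r+\eps\zeta')$ is also admissible. Since $\int_Y\T\sigma\,d\vol=(1-c_1)\sigma(X)$ and $M'=\int r\,d\rho$, its action is
\[
\int_0^1e^{\eps\zeta}\Big(\A_t+\frac{2\eps}\beta\zeta'M'+\frac{\eps^2}\beta\zeta'^2M\Big)dt.
\]
The derivative at $\eps=0$ vanishes. Hence $M''=\frac\beta2\A_t$, which proves the formula.
\end{proof}

Consequently all optimal paths between two given endpoints have the same \emph{half-time mass}
\begin{equation}\label{eq:data}
\mathsf M(\bar\rho_0,\bar\rho_1):=\rho_{1/2}(X)=\frac{\bar\rho_0(X)+\bar\rho_1(X)}2-\frac\beta{16}\USOT(\bar\rho_0,\bar\rho_1).
\end{equation}
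This function is our data. Multiplying $\alpha$ and $\beta$ by a common factor does not change the optimal paths, and neither does relabeling the secondary states.

\begin{definition}
Two models are \emph{isomorphic} if $\alpha/\beta=\tilde\alpha/\tilde\beta$ and there is a homeomorphism $J:\tilde Y\to Y$ that is a Riemannian isometry between the interiors and satisfies $\tilde\pi(x,y)=\pi(x,J(y))$.
\end{definition}

Such a $J$ matches the components. Isomorphic models therefore have the same number of secondary spaces and, after reordering, the same weights. If the spaces are Euclidean convex bodies, $J$ is a rigid motion on each of them.

\subsection{Reduced and Resolving Models}

Replace $Y$ by a Riemannian product $Y\times Z$, with $Z$ closed and connected, and replace $\pi$ by $\pi(x,y)q(z)$ for a smooth positive probability density $q$. This changes neither $\W$ nor $\F$. The first condition below excludes such invisible coordinates.

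\begin{definition}\label{def:res}
A model is \emph{reduced} if $\ell$ is injective, that is, if $\pi(\cdot,y)$ and $\pi(\cdot,y')$ are proportional only for $y=y'$.

A \emph{well} at $y_0\in Y$ is a smooth function $a$ with $a(y_0)=0$, $da(y_0)=0$, positive definite Hessian at $y_0$, and $a>0$ on $Y\setminus\{y_0\}$. A linear subspace of $C^\infty(Y)$ is \emph{resolving} if, for every $y_0\in Y$, it contains a well at $y_0$ and realizes every $2$-jet at $y_0$. A model is \emph{resolving} if all its secondary spaces have dimension at least two and $\cL$ is resolving.
\end{definition}

A resolving model is reduced. Neither property depends on $x_0$, since changing $x_0$ multiplies $\cL$ by a smooth positive function. The requirement that wells exist is familiar from Korovkin's approximation theorem.

\begin{lemma}\label{lem:open}
If $\mathcal Q\subset C^\infty(Y)$ is resolving, there are $q_1,\dots,q_N\in\mathcal Q$ such that any smooth functions $q_1',\dots,q_N'$ sufficiently close to them in $C^2$ span a resolving space.
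\end{lemma}

\begin{proof}
Fix $y_0$. Choose a well $a\in\mathcal Q$ at $y_0$ and functions $q_k\in\mathcal Q$ whose $2$-jets at $y_0$ form a basis. Let $y\in Y$ be close to $y_0$, and let $a',q_k'$ be close to $a,q_k$ in $C^2$. The $2$-jets of the $q_k'$ at $y$ still form a basis. The $1$-jet of $a'$ at $y$ is small, so it can be removed by subtracting a combination of the $q_k'$ with small coefficients. The result is $C^2$-close to $a$. It thus has an extension with positive definite Hessian on a fixed coordinate ball about $y_0$, and it is positive on the rest of $Y$. So it is a well at $y$. A finite cover of $Y$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:generic}
Fix $X$, the weights, and secondary spaces of dimension at least two. Among all tuples of smooth positive Markov kernels, those giving a resolving model form a set that is open in $C^2$ and dense in $C^\infty$.
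\end{theorem}

\begin{proof}
Openness follows from Lemma \ref{lem:open}. For density, fix $\pi$ and embed each $Y^{(i)}$ smoothly in a Euclidean space. Let $\mathcal Q$ consist of the functions that are polynomials of degree at most two on each component and have the same $\mu$-average on all components. Any such polynomial on one component extends to an element of $\mathcal Q$, by using its average as the value on the other components. This realizes every $2$-jet, and $|y-y_0|^2$ gives a well at $y_0$. Hence $\mathcal Q$ is resolving. Choose a basis $1,q_1,\dots,q_N$ in which the $q_k$ have average zero.

We can approximate $\pi(x,y)-\pi(x_0,y)$ in $C^\infty$ by a polynomial $p(x,y)$ in $x$, of some degree $K$, with smooth coefficients in $y$. Subtracting $p(x_0,y)$ and then the volume averages over the components, we arrange that $p(x_0,\cdot)=0$ and $\int_{Y^{(i)}}p(x,\cdot)\,d\vol=0$. For a good approximation and small $\eps>0$,
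\[
\pi'(x,y)=\pi(x_0,y)+p(x,y)+\eps\,\pi(x_0,y)\sum_{k=1}^N(x^1-x_0^1)^{K+k}q_k(y)
\]
is a positive kernel close to $\pi$ with the same weights. Here $x^1$ is the first coordinate. Monomials are linearly independent on $X$, so the span of the likelihood ratios of $\pi'$ contains $1$ and every $q_k$.
\end{proof}

\begin{example}\label{ex:gibbs}
Let $d=2$, let $Y\subset\R^n$ be a convex body with $n\ge2$, and let $\pi(x,y)=p(x)q(y)e^{\mathbf T(x)\cdot y}$, where $\mathbf T(X)$ has nonempty interior in $\R^n$. This includes Gaussian noise truncated to $Y$ and, for $m=n$, row-normalized entropic OT plans with quadratic cost and smooth positive marginals. Choose $x_0$ with $\mathbf T(x_0)$ interior to $\mathbf T(X)$. Then $\cL$ contains $e^{z\cdot y}$ for all small $z$. Difference quotients in $z$ approximate every polynomial in $C^2$, so the model is resolving by Lemma \ref{lem:open}.
\end{example}

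\subsection{From the Cost to the Action}

A \emph{configuration} is a triple $(\rho;\bu,r)$ with $\rho=\sum_{j=1}^N\lambda_j\delta_{x_j}$, where the $x_j$ are distinct interior points of $X$ and $\lambda_j>0$. We write $\bu_j=\bu(x_j)$ and $r_j=r(x_j)$, and set
\[
\rho^\eps=\sum_j\lambda_j(1+\eps r_j)\,\delta_{x_j+\eps\bu_j}.
\]
At an atomic measure, transport and reaction cannot substitute for each other to first order. This allows us to measure them separately.

\begin{lemma}\label{lem:short}
For every configuration and all small $\eps>0$,
\[
\big|\USOT(\rho,\rho^\eps)-\eps^2\A(\rho;\bu,r)\big|\le C\eps^3.
\]
On fixed manifolds, the estimate is uniform over any compact set of models, with the $C^2$ topology on $\pi$ and the $C^0$ topology on $g$.
\end{lemma}

\begin{proof}
The path $t\mapsto\rho^{t\eps}$ gives the upper bound, because $\A$ is quadratic in $(\bu,r)$ and locally Lipschitz in $(x_j,\lambda_j,\bu_j,r_j)$.

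For the lower bound, let $\Phi,h$ be the maximizers in \eqref{eq:W} and \eqref{eq:F} for this configuration. For smooth $\varphi$, define $\bar\bu,\bar r$ on $X$ by
\[
\alpha\nabla\varphi=c_1\bar\bu+\nabla\T^*\Phi,\qquad\beta\varphi=c_1\bar r+\T^*h.
\]
Prescribe the $1$-jets of $\varphi$ at the $x_j$ so that $\bar\bu(x_j)=\bu_j$ and $\bar r(x_j)=r_j$. The function $V$ in \eqref{eq:dual} is then $C^1$, and
\[
\int_XV\,d\rho=\int_X(\bu\cdot\nabla\varphi+r\varphi)\,d\rho=\A(\rho;\bu,r).
\]
Apply \eqref{eq:dual} with $\eps(\bar\bu,\bar r,\Phi,h)$ along an optimal path $\rho_t$ from $\rho$ to $\rho^\eps$. By \eqref{eq:CE},
\[
\USOT(\rho,\rho^\eps)\ge2\eps\int_X\varphi\,d(\rho^\eps-\rho)-\eps^2\int_0^1\!\!\int_XV\,d\rho_t\,dt.
\]
The first term is $2\eps^2\A+O(\eps^3)$. The upper bound and \eqref{eq:equi} give $\int V\,d\rho_t=\A+O(\eps)$, which proves the lower bound. All constants are controlled by the configuration, the scalar parameters, $\|\pi\|_{C^2}$, $\min\pi$ and two-sided bounds on $g$.
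\end{proof}

\begin{lemma}\label{lem:split}
Let $\cU\subset\mathcal M_+(X)$ be nonempty and open. Suppose that
\begin{equation}\label{eq:sameA}
\beta\A(\rho;\bu,r)=\tilde\beta\tilde\A(\rho;\bu,r)\quad\text{for all configurations with }\rho\in\cU.
\end{equation}
Then $c_1=\tilde c_1$ and $\alpha/\beta=\tilde\alpha/\tilde\beta$. Moreover, for all nonzero $\rho\in\cS\cap\mathcal M_+(X)$,
\begin{align}
\F(\rho;\sigma)&=\tilde\F(\rho;\sigma),\qquad\sigma\in\cS,\label{eq:sameF}\\
\W(\rho;\tau)&=\tilde\W(\rho;\tau),\qquad\tau\in\cS_0.\label{eq:sameW}
\end{align}
\end{lemma}

\begin{proof}
Any finite set of interior points can be enlarged to a set $\{x_1,\dots,x_N\}$, $N\ge2$, for which $\sum\lambda_j\delta_{x_j}\in\cU$ on a nonempty open set of $\lambda\in(0,\infty)^N$. Both sides of \eqref{eq:sameA} are real-analytic in $\lambda$. Indeed, \eqref{eq:W} and \eqref{eq:F} are computed by inverting coercive forms that depend linearly on $\lambda$. So \eqref{eq:sameA} holds on all of $(0,\infty)^N$.

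For $\bu=0$ and $r=\one_{\{x_1\}}$ we have $\beta\A=c_1\lambda_1+O(\lambda_1^2)$ as $\lambda_1\to0$. For $r=0$ and a unit velocity at $x_1$ only, we have $\beta\A=(\beta/\alpha)c_1\lambda_1+O(\lambda_1^2)$. This identifies $c_1$ and $\alpha/\beta$.

We can now subtract the primary action. Taking $\bu=0$ gives \eqref{eq:sameF} for all $\sigma$ supported on the $x_j$. Taking $r=0$ gives \eqref{eq:sameW} for all sums of dipoles at the $x_j$. With $\sigma$ and $\tau$ held fixed, any proper subset of the masses may be sent to zero. Finally, $\delta_x-\delta_{x'}$ is an integral of dipoles along a segment, and the images of its Riemann sums under $\T$ and $\tilde\T$ converge uniformly. Boundary points follow by continuity.
\end{proof}

\section{Reaction Action: Recovery of the Spaces and Kernels}

The law $\ell_\sharp\mu$ of the likelihood ratios is a form of Blackwell's standard measure of a statistical experiment \cite{Bla}. The reaction action is a generating function for its moments.

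\begin{theorem}\label{thm:react}
If \eqref{eq:sameF} holds, then $\ell_\sharp\mu=\tilde\ell_\sharp\tilde\mu$. If in addition both models are reduced, there is a homeomorphism $J:\tilde Y\to Y$ such that
\begin{equation}\label{eq:J}
J_\sharp\tilde\mu=\mu,\qquad\tilde\ell_\sigma=\ell_\sigma\circ J\quad(\sigma\in\cS).
\end{equation}
If, furthermore, $\fM$ is resolving, then $J$ is a diffeomorphism between the interiors.
\end{theorem}

\begin{proof}
For nonnegative $\nu\in\cS$ and small $s>0$,
\[
\F(\delta_{x_0}+s\nu;\delta_{x_0})=\int_Y\frac{d\mu}{1+s\ell_\nu}=\sum_{k\ge0}(-s)^k\int_Y\ell_\nu^k\,d\mu.
\]
For a fixed support of $\nu$, each integral in the series is a polynomial in the masses of $\nu$. Comparing coefficients shows that all mixed moments $\int\ell_{x_1}\cdots\ell_{x_k}\,d\mu$ agree in the two models. Point evaluations separate the points of the compact set $\ell(Y)\cup\tilde\ell(\tilde Y)\subset C(X)$. The Stone--Weierstrass theorem gives $\ell_\sharp\mu=\tilde\ell_\sharp\tilde\mu$.

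The supports of these measures are $\ell(Y)$ and $\tilde\ell(\tilde Y)$. For reduced models, $J=\ell^{-1}\circ\tilde\ell$ is therefore a homeomorphism satisfying \eqref{eq:J}. By invariance of domain it preserves dimensions and interiors.

If $\fM$ is resolving, suitable functions $\ell_{\sigma_1},\dots,\ell_{\sigma_n}$ are coordinates near any given interior point. Their compositions with $J$ are smooth, so $J$ is smooth. Let $p,\tilde p$ be the densities of $\mu,\tilde\mu$ in charts. Since $J$ is injective, the area formula gives $(p\circ J)\,|\det dJ|=\tilde p$ almost everywhere, hence everywhere. So $dJ$ is invertible.
\end{proof}

\section{Transport Action: Recovery of the Metrics}

\subsection{Spectral Representation}

Let $\cH$ be $H^1(Y)$ modulo locally constant functions, with inner product $\langle\phi,\psi\rangle=\int\nabla\phi\cdot\nabla\psi\,d\mu$. Let $a$ and $f$ be smooth, where $f$ has $\mu$-integral zero on each component. Define a bounded self-adjoint operator $B_a$ and a vector $\phi_f\in\cH$ by
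\[
\langle B_a\phi,\psi\rangle=\int_Ya\,\nabla\phi\cdot\nabla\psi\,d\mu,\qquad\langle\phi_f,\psi\rangle=\int_Yf\psi\,d\mu.
\]
Let $\Sigma_{a,f}$ be the spectral measure of $B_a$ at $\phi_f$. It is supported in $[\min a,\max a]$. Representing an energy by such a measure is the method of Bergman \cite{Ber} and of Golden and Papanicolaou \cite{GP} for composites, and its inversion is used in \cite{Che}. The spectrum of operators like $B_a$ is studied in \cite{NTH}.

\begin{lemma}\label{lem:spec}
If \eqref{eq:sameW} holds, then $\Sigma_{\ell_\nu,\ell_\tau}=\tilde\Sigma_{\tilde\ell_\nu,\tilde\ell_\tau}$ for all $\nu\in\cS$ and $\tau\in\cS_0$.
\end{lemma}

\begin{proof}
For $\nu\ge0$ and small $s>0$, \eqref{eq:W} reads
\[
\W(\delta_{x_0}+s\nu;\tau)=\langle\phi_{\ell_\tau},(I+sB_{\ell_\nu})^{-1}\phi_{\ell_\tau}\rangle=\sum_{k\ge0}(-s)^k\langle\phi_{\ell_\tau},B_{\ell_\nu}^k\phi_{\ell_\tau}\rangle.
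\]
The coefficients are polynomials in the masses of $\nu$, so they agree in the two models for signed $\nu$ as well. A compactly supported measure is determined by its moments.
\end{proof}

On functions of $a$, the operator $B_a$ is explicit. If $\chi$ is smooth and $\chi_1'(s)=s\chi'(s)$, then $a\nabla\chi(a)=\nabla\chi_1(a)$, so $B_a\chi(a)=\chi_1(a)$. Iteration gives $\langle\chi(a),B_a^k\chi(a)\rangle=\int a^k\chi'(a)^2|\nabla a|^2d\mu$. Thus
\begin{equation}\label{eq:explicit}
\text{the spectral measure of }B_a\text{ at }\chi(a)\text{ is }\ a_\sharp\big(\chi'(a)^2|\nabla a|^2\mu\big).
\end{equation}
A general $\phi_f$ is not a function of $a$, and it depends on $g$ throughout $Y$. We show that, when $a$ is a well, functions of $a$ nevertheless account for the leading behavior of $\Sigma_{a,f}$ at zero.

\subsection{Asymptotics at the Spectral Edge}

In this subsection $a$ is a well at an interior point $y_0$ of a component of dimension $n\ge2$. Choose a chart centered at $y_0$ whose closed unit ball lies in the interior, and write $D_s=\{|y|<s\}$. Then $a\asymp|y|^2$ on $D_1$, and $a$ is bounded away from zero elsewhere. Constants are independent of $\eps\in(0,1/16)$.

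Set $w=a+\eps$, and give vector fields the norm $\|G\|_w^2=\int w|G|^2d\mu$. Let $P$ be the orthogonal projection, for this norm, onto the closed subspace of gradients of $H^1$ functions.

\begin{lemma}\label{lem:off}
There is $\gamma\in(0,1)$ such that, with $\kappa=n/2+\gamma$,
\[
\|\one_{Y\setminus D_R}\,P\,\one_{D_s}\|\le C(s/R)^\kappa,\qquad\sqrt\eps\le s\le R\le1.
\]
\end{lemma}

\begin{proof}
We may assume $s\le R/4$. By taking adjoints, it suffices to estimate $\nabla z=PG$ on $D_s$ when $\|G\|_w=1$ and $G=0$ on $D_R$. In $D_R$ the function $z$ solves $\operatorname{div}_\mu(w\nabla z)=0$, so it is smooth there and satisfies the maximum principle.

For $\sqrt\eps\le\varrho\le R$ we have $w\asymp\varrho^2$ on the annulus $D_\varrho\setminus D_{\varrho/4}$. After rescaling this annulus to unit size and dividing $w$ by $\varrho^2$, the equation is uniformly elliptic, independently of $\varrho$ and $\eps$. The annulus is connected because $n\ge2$. Local boundedness \cite[Theorem 8.17]{GT} and the Poincar\'e inequality give
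\[
\osc_{D_{R/2}}z=\osc_{\partial D_{R/2}}z\le CR^{1-n/2}\|\nabla z\|_{L^2(D_R\setminus D_{R/4})}\le CR^{-n/2}.
\]
For $\sqrt\eps\le\varrho\le R/2$, apply the Harnack inequality \cite[Corollary 8.21]{GT} on $\partial D_{\varrho/2}$ to $z-\inf_{D_\varrho}z$ and to $\sup_{D_\varrho}z-z$. Adding the two inequalities and using the maximum principle, we obtain
\[
\osc_{D_{\varrho/2}}z\le2^{-\gamma}\osc_{D_\varrho}z
\]
for a fixed $\gamma\in(0,1)$. Hence $\osc_{D_{2s}}z\le C(s/R)^\gamma R^{-n/2}$. Since $w\le Cs^2$ on $D_{2s}$, the Caccioppoli inequality yields
\[
\int_{D_s}w|\nabla z|^2d\mu\le\frac C{s^2}\int_{D_{2s}}w\,|z-z(y_0)|^2d\mu\le C(s/R)^{n+2\gamma}.\qedhere
\]
\end{proof}

Let $E_\eps=\one_{[0,\eps]}(B_a)$, so that $\Sigma_{a,f}([0,\eps])=\|E_\eps\phi_f\|^2$.

\begin{lemma}\label{lem:vanish}
If $f(y_0)=0$, then $\|E_\eps\phi_f\|\le C\eps^{(n+2)/4+\gamma/2}$.
\end{lemma}

\begin{proof}
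Let $\mathcal B$ be the unit ball of the range of $E_\eps$. Put $s_k=2^k\sqrt\eps$ for $0\le k\le K$, where $1/2<s_K\le1$, and
\[
\omega_k=\sup_{\psi\in\mathcal B}\|\one_{Y\setminus D_{s_k}}\nabla\psi\|_w.
\]
We first prove that
\begin{equation}\label{eq:decay}
\omega_k\le C\sqrt\eps\,2^{-k\kappa}.
\end{equation}
Let $\psi\in\mathcal B$. Then $\|\nabla\psi\|_w^2=\langle(B_a+\eps)\psi,\psi\rangle\le2\eps$, and $\psi'=(2\eps)^{-1}(B_a+\eps)\psi$ also lies in $\mathcal B$. The definition of $B_a$ says precisely that
\[
\nabla\psi=PG,\qquad G=2\eps\,w^{-1}\nabla\psi'.
\]
We have $w\ge\eps$ everywhere and $w\ge c\,4^j\eps$ outside $D_{s_j}$. Therefore $\|G\|_w\le C\sqrt\eps$ and $\|\one_{Y\setminus D_{s_j}}G\|_w\le C4^{-j}\omega_j$.

Split $G$ into its restrictions to $D_{s_0}$, to the shells $D_{s_{j+1}}\setminus D_{s_j}$ with $j<k$, and to $Y\setminus D_{s_k}$. Use $\|P\|\le1$ on the last piece and Lemma \ref{lem:off} on the others. This gives
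\[
\omega_k\le C\sqrt\eps\,2^{-k\kappa}+C\sum_{j=0}^k2^{-(k-j)\kappa}4^{-j}\omega_j.
\]
The numbers $b_k=2^{k\kappa}\omega_k/\sqrt\eps$ thus satisfy $b_k\le C+C\sum_{j\le k}4^{-j}b_j$. Choose $j_0$ with $C\sum_{j>j_0}4^{-j}\le1/2$. For $j\le j_0$ we already know that $b_j\le\sqrt2\,2^{j_0\kappa}$. Hence $\max_kb_k\le C'+\frac12\max_kb_k$, which proves \eqref{eq:decay}.

Next write $d\mu=p(y)\,dy$ in the chart, and define
\[
Z(y)=y\int_0^1s^{n-1}(pf)(sy)\,ds.
\]
Its Euclidean divergence is $pf$, and $|Z(y)|\le C|y|^2$ because $f(y_0)=0$. Take $\eta\in C_c^\infty(D_{1/2})$ equal to one on $D_{1/4}$. The measure $f\mu-\operatorname{div}(\eta Z)\,dy$ has bounded density, vanishes on $D_{1/4}$, and has mass zero on each component of $Y$. Removing $D_{1/4}$ does not disconnect a component, as $n\ge2$. Integration by parts and the Poincar\'e inequality on $Y\setminus D_{1/4}$ give, for $\psi\in\mathcal B$,
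\[
\Big|\int_Yf\psi\,d\mu\Big|\le C\int_{D_{1/2}}|y|^2|\nabla\psi|\,dy+C\omega_{K-2}.
\]
Now use $|y|\le C\sqrt w$, the Cauchy--Schwarz inequality on each shell, and \eqref{eq:decay}. The right side is at most
\[
Cs_0^{1+n/2}\sqrt\eps+C\sum_{j<K}s_j^{1+n/2}\omega_j+C\omega_{K-2}
\le C\eps^{1+n/4}+C\eps^{(1+\kappa)/2}\Big(1+\sum_{j<K}s_j^{1-\gamma}\Big).
\]
The last sum is bounded, and $(1+\kappa)/2=(n+2)/4+\gamma/2<1+n/4$. Since $\|E_\eps\phi_f\|=\sup_{\psi\in\mathcal B}\int f\psi\,d\mu$, the lemma follows.
\end{proof}

\begin{theorem}\label{thm:edge}
Let $a$ be a well at an interior point $y_0$ of a component of dimension $n\ge2$. Let $f$ be smooth, with $\mu$-integral zero on each component. Then, in any coordinates and with summation over $k,l$,
\begin{equation}\label{eq:edge}
\lim_{\eps\to0^+}\frac{\Sigma_{a,f}([0,\eps])}{\int_Y(\eps-a)_+\,d\mu}=\frac{f(y_0)^2}{g^{kl}(y_0)\,\partial_k\partial_la(y_0)}.
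\end{equation}
\end{theorem}

\begin{proof}
Put $I_\eps=\int(\eps-a)_+d\mu$, so that $I_\eps\asymp\eps^{(n+2)/2}$. Let $\Delta_\mu=\operatorname{div}_\mu\nabla$ and $\Lambda=\Delta_\mu a(y_0)$. Since $da(y_0)=0$, the number $\Lambda>0$ is the denominator on the right of \eqref{eq:edge}.

Choose a smooth $\chi$ with $\chi(s)=s$ near zero and $\chi(a)$ constant outside a compact subset of $D_1$. Then $\chi(a)=\phi_{f_0}$ for $f_0=-\Delta_\mu\chi(a)$, and $f_0(y_0)=-\Lambda$. For small $\eps$, \eqref{eq:explicit} and integration by parts give
\[
\|E_\eps\phi_{f_0}\|^2=\int_{\{a\le\eps\}}|\nabla a|^2d\mu=\int_Y(\eps-a)_+\,\Delta_\mu a\,d\mu=(\Lambda+o(1))\,I_\eps.
\]
The function $f+f(y_0)\Lambda^{-1}f_0$ vanishes at $y_0$. By Lemma \ref{lem:vanish},
\[
\big\|E_\eps\phi_f+f(y_0)\Lambda^{-1}E_\eps\phi_{f_0}\big\|=o(I_\eps^{1/2}).
\]
Therefore $\|E_\eps\phi_f\|^2=\big(f(y_0)^2/\Lambda+o(1)\big)I_\eps$.
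\end{proof}

\section{Identifiability of Unbalanced Synchronized Optimal Transport}

We now combine the preceding sections. Nothing is assumed about the number, dimensions or topology of the secondary spaces of the competing model.

\begin{theorem}[Main theorem]\label{thm:main}
Let $\fM$ be a resolving model and $\tilde\fM$ a reduced model on the same primary space $X$. Let $\cU\subset\mathcal M_+(X)$ be nonempty and weakly open. The following are equivalent.
\begin{enumerate}
\item[(i)] $\mathsf M(\bar\rho_0,\bar\rho_1)=\tilde{\mathsf M}(\bar\rho_0,\bar\rho_1)$ for all $\bar\rho_0,\bar\rho_1\in\cU$ with smooth positive densities.
\item[(ii)] The two models are isomorphic.
\item[(iii)] The two models have the same optimal paths in $X$ for all endpoints.
\end{enumerate}
\end{theorem}

\begin{proof}
Isomorphic models have proportional actions, so (ii) implies (iii). Clearly (iii) implies (i).

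Assume (i). Smooth positive densities are dense in $\cU$. By \eqref{eq:data} and Lemma \ref{lem:exist}, $\beta\,\USOT=\tilde\beta\,\widetilde{\USOT}$ on $\cU\times\cU$. Lemma \ref{lem:short} then gives \eqref{eq:sameA}, which is all that the rest of the proof uses.

By Lemma \ref{lem:split} and Theorem \ref{thm:react}, we have $\alpha/\beta=\tilde\alpha/\tilde\beta$ and a homeomorphism $J$ that satisfies \eqref{eq:J} and is a diffeomorphism of the interiors. Let $\hat g=(J^{-1})^*\tilde g$. It remains to show that $\hat g=g$.

Fix an interior point $y_0$ and any well $a=\ell_\nu\in\cL$ at $y_0$. By \eqref{eq:mean}, $\nu(X)>0$. Set
\[
\tau=\delta_{x_0}-\nu/\nu(X)\in\cS_0,\qquad f=\ell_\tau,
\]
so that $f(y_0)=1$. The function $\tilde\ell_\nu=a\circ J$ is a well at $J^{-1}(y_0)$. Apply Theorem \ref{thm:edge} in both models. On the left of \eqref{eq:edge}, the numerators agree by Lemma \ref{lem:spec} and the denominators agree by \eqref{eq:J}. Hence
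\begin{equation}\label{eq:trace}
\big(g^{kl}-\hat g^{kl}\big)(y_0)\,\partial_k\partial_la(y_0)=0.
\end{equation}
Given a symmetric matrix $S$, choose $b\in\cL$ with zero $1$-jet and Hessian $S$ at $y_0$. For small $s>0$, the function $a+sb$ is another well at $y_0$. Subtracting \eqref{eq:trace} for the two wells gives $(g^{kl}-\hat g^{kl})(y_0)S_{kl}=0$. Thus $g=\hat g$ in the interior. In particular $J$ preserves volume, and \eqref{eq:J} becomes $\tilde\pi(x,y)=\pi(x,J(y))$.
\end{proof}

\begin{remark}
The Monge form has no such property. By \cite[Theorem 3.1]{CWWZ}, synchronization with the graph of a function $F$, with weight $c_2$, enters the problem only through $\mathbf I+c_2\nabla F\,\nabla F^{\mathrm T}$. The pairs $(c_2,F)$ and $(c_2/4,2F)$ thus produce the same dynamics, although the weights differ and the graphs are in general not isometric.
\end{remark}

For the parametric learning problem proposed in \cite{CWWZ}, standard facts of analytic geometry reduce the data to finitely many noisy measurements. Consider reduced models $\fM_\theta$ on fixed manifolds, indexed by $\theta\in\Theta=[0,1]^p$. We call the family \emph{analytic} if $\alpha,\beta,c_i$, $g\in C^0$ and $\pi\in C^2$ are real-analytic functions of $\theta$ on a neighborhood of $\Theta$.

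\begin{corollary}\label{cor:stab}
Given an analytic family of reduced models and a nonempty open $\cU\subset\mathcal M_+(X)$, there are an integer $k$ and, for each small $\delta>0$, a set of $k$ pairs of endpoints in $\cU$ with the following property. If $\fM_{\theta^*}$ is resolving and $|\mathsf M_\theta-\mathsf M_{\theta^*}|\le\delta$ on these pairs, then
\[
\dist(\theta,\Theta^*)\le C\delta^\eta,\qquad\Theta^*=\{\theta'\in\Theta:\fM_{\theta'}\text{ is isomorphic to }\fM_{\theta^*}\}.
\]
The constants $C,\eta>0$ may depend on $\theta^*$, but not on $\theta$ or $\delta$.
\end{corollary}

\begin{proof}
For each configuration $z=(\rho;\bu,r)$ with $\rho\in\cU$, the function
\[
G_z(\theta,\theta')=\beta_\theta\A_\theta(z)-\beta_{\theta'}\A_{\theta'}(z)
\]
is analytic near $\Theta^2$. The ring of germs of analytic functions along a compact cube is Noetherian \cite{Fri}. So finitely many functions $G_{z_1},\dots,G_{z_k}$ have the same common zeros in $\Theta^2$ as all the $G_z$. By the proof of Theorem \ref{thm:main}, the zero set of $\sum_jG_{z_j}(\cdot,\theta^*)^2$ in $\Theta$ is $\Theta^*$. The \L ojasiewicz inequality \cite[Theorem 6.4]{BM} gives $C,N>0$ with
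\[
\dist(\theta,\Theta^*)^N\le C\sum_jG_{z_j}(\theta,\theta^*)^2,\qquad\theta\in\Theta.
\]
Take the pairs $(\rho,\rho^\eps)$ belonging to $z_1,\dots,z_k$, with $\eps=\delta^{1/3}$. By \eqref{eq:data} and Lemma \ref{lem:short}, $|G_{z_j}(\theta,\theta^*)|\le16\delta\eps^{-2}+C\eps\le C'\delta^{1/3}$.
\end{proof}

\section{Pure Transport Case ($\beta=0$): Identifiability from Optimal Costs}

The balanced cost $\mathrm{SOT}$ on $\mathcal P(X)$ is obtained by setting $\alpha=1$ and $r=0$, and deleting the second bracket in \eqref{eq:A}. Isomorphism is defined as before, without the condition on $\alpha/\beta$. The mass is now constant, so we take optimal costs as data. Theorem \ref{thm:react} is no longer available, and the secondary space itself has to be recovered from $\W$. We call a model with one secondary space \emph{complete} if $\cL$ is dense in $C(Y)$. Complete models are reduced, and the models of Example \ref{ex:gibbs} are complete.

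\begin{lemma}\label{lem:max}
If \eqref{eq:sameW} holds, then $\max_Y\ell_\nu=\max_{\tilde Y}\tilde\ell_\nu$ for every $\nu\in\cS$.
\end{lemma}

\begin{proof}
Adding a multiple of $\delta_{x_0}$, we may assume $\nu\in\cS_0$. Let $a=\ell_\nu$. By Lemma \ref{lem:spec} it suffices to read $\max a$ from $\Sigma_{a,a}$. If $a=0$, this measure is zero. Otherwise let $0<c<\max a$, and let $\chi$ be smooth, zero on $(-\infty,c]$ and positive on $(c,\infty)$. By \eqref{eq:explicit}, $\chi(a)$ lies in the spectral subspace of $[c,\infty)$. Also $\langle\phi_a,\chi(a)\rangle=\int a\chi(a)\,d\mu>0$. Hence $\Sigma_{a,a}([c,\infty))>0$, and $\max a$ is the largest point of the support of $\Sigma_{a,a}$.
\end{proof}

\begin{theorem}\label{thm:bal}
Let $\fM$ be a complete model with one secondary space, and let $\tilde\fM$ be any reduced model. Suppose that $\mathrm{SOT}=\widetilde{\mathrm{SOT}}$ on $\cU\times\cU$ for a nonempty weakly open set $\cU\subset\mathcal P(X)$. Then the two models are isomorphic.
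\end{theorem}

\begin{proof}
The proofs of Lemmas \ref{lem:short} and \ref{lem:split} apply with the reaction terms deleted and $\lambda$ in the open simplex. Together with $\W(s\rho;\tau)=\W(\rho;\tau)/s$, they give $c_1=\tilde c_1$ and \eqref{eq:sameW}.

By completeness, the vectors $\phi_{\ell_\tau}$ with $\tau\in\cS_0$ are dense in $\cH$. The zeroth moments in Lemma \ref{lem:spec} show that $\phi_{\ell_\tau}\mapsto\tilde\phi_{\tilde\ell_\tau}$ extends to a linear isometric embedding $U:\cH\to\tilde\cH$. By Lemma \ref{lem:max}, applied to $\pm\nu$, the map $\ell_\nu\mapsto\tilde\ell_\nu$ extends to a positive linear isometric embedding $Q:C(Y)\to C(\tilde Y)$ with $Q1=1$. Thus $Qa(z)=\int a\,dQ_z$ for a weakly continuous family of probability measures $Q_z$ on $Y$. The isometry property of $U$ and the first moments in Lemma \ref{lem:spec} give, by density,
\begin{equation}\label{eq:UQ}
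\int_{\tilde Y}\tilde\ell_\tau\,U\phi\,d\tilde\mu=\int_Y\ell_\tau\,\phi\,d\mu,\qquad
\int_{\tilde Y}Qa\,|\nabla U\phi|^2d\tilde\mu=\int_Ya\,|\nabla\phi|^2d\mu
\end{equation}
for all $\phi\in\cH$, $\tau\in\cS_0$ and $a\in C(Y)$.

We claim that each $Q_z$ is a Dirac mass. Let $\Omega\subset\tilde Y$ be the open set where this fails. Suppose that $\phi$ is supported in a closed set $S$ of diameter at most $\eps$, and take $a=\dist(\cdot,S)$ in \eqref{eq:UQ}. Then $\nabla U\phi=0$ at almost every $z$ for which the support of $Q_z$ has diameter greater than $\eps$. A partition of unity extends this conclusion to every $\phi\in\cH$. Letting $\eps\to0$, we find that $\nabla U\phi=0$ a.e.\ on $\Omega$. The equation $-\Delta_{\tilde\mu}U\phi_{\ell_\tau}=\tilde\ell_\tau$ now shows that $\tilde\ell_\tau=0$ on $\Omega$ for all $\tau\in\cS_0$. So $\tilde\ell$ is constant on $\Omega$. Since $\tilde\fM$ is reduced, $\Omega$ is empty.

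Hence $Qa=a\circ J$ for a continuous $J:\tilde Y\to Y$. This map is injective because $\tilde\ell=\ell\circ J$, and surjective because $Q$ preserves norms. It is therefore a homeomorphism, and $\tilde\fM$ is also complete with one secondary space. Moreover $J_\sharp\tilde\mu=\mu$, by \eqref{eq:mean} and $c_1=\tilde c_1$.

The first identity in \eqref{eq:UQ} now gives $U\phi=\phi\circ J$ modulo constants. The second gives $|\nabla(\phi\circ J)|=|\nabla\phi|\circ J$ a.e. Taking for $\phi$ the distance to a point shows that $J$ is $1$-Lipschitz for the length metrics of the interiors. Exchanging the models shows the same for $J^{-1}$. A distance-preserving bijection between connected Riemannian manifolds is a Riemannian isometry \cite{MS}. As before, $\tilde\pi(x,y)=\pi(x,J(y))$ follows.
\end{proof}

\begin{example}
Completeness cannot be replaced by reducedness in Theorem \ref{thm:bal}. Let $X=[-1/2,1/2]$, $x_0=0$ and $Y=[-1,1]$, and fix the weights. For a smooth, positive, even probability density $p$ on $Y$, put $Z(y)=\int_y^1sp(s)\,ds$ and
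\[
g=\frac{p(y)(1-y^2)^2}{Z(y)^2}\,dy^2,\qquad\pi^{(2)}(x,y)\,d\vol=(1+xy)\,p(y)\,dy.
\]
The metric is smooth and positive, since $Z$ is positive inside $Y$ and has simple zeros at $\pm1$. For $\rho\in\mathcal P(X)$ with mean $\bar x$, integrating the continuity equation on $Y$ gives
\[
\W\big(\rho;-\nabla\cdot(\rho\bu)\big)=c_2\Big(\int_X\bu\,d\rho\Big)^2\int_{-1}^1\frac{(1-y^2)^2}{1+\bar xy}\,dy.
\]
This does not depend on $p$, so all these reduced models have the same balanced cost. Different $p$ give different measures $\ell_\sharp\mu$, and hence nonisomorphic models. By Theorem \ref{thm:react}, they become distinguishable once growth is allowed.
\end{example}

\section{Conclusion and Discussion}

For compact secondary spaces of dimension at least two and an open dense set of smooth positive kernels, half-time masses determine a Kantorovich UnSyncOT model among all reduced models. The two parts of the action supply different information. Reaction determines the secondary states and their conditional laws. Transport determines the metric at each state through formula \eqref{eq:edge}. In the balanced problem with one secondary space and a complete kernel, optimal costs determine both, again among reduced models.

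Several questions remain. We do not know whether the metric of every reduced unbalanced model is determined, although Theorem \ref{thm:react} recovers its topology, weights and conditional laws. The reconstruction uses analytic continuation and a moment problem, so we expect it to be poorly conditioned outside parametric families. The number of experiments and the exponent in Corollary \ref{cor:stab} are not explicit. Finally, our results concern the exact action. Extensions to the Hellinger--Kantorovich quadrature of \cite{CWWZ}, to noncompact spaces and to time-dependent correspondences as in \cite{WZNC} would bring them closer to current computations.

\end{document}
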